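# On Approximating Minimum Cuts in Networks with Path Length Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When traffic may use only paths of length at most $L$, a source is cut off from its destination once all short paths are broken. The Length Constrained Minimum Cut problem (LCMC) asks for a set of links of least capacity that achieves this. The max-flow min-cut theorem fails here by a polynomial factor, and the best known approximation ratio in terms of the number of nodes $n$ has been $O(n^{2/3})$, for unit lengths and capacities. For every fixed $\epsilon>0$, we give a randomized polynomial time algorithm with expected ratio $O(m^{\epsilon}\log(L+2))$, where $m$ is the number of links. It allows arbitrary capacities and non-negative integer lengths. In quasi-polynomial time, the factor $m^\epsilon$ improves to $2^{O(\sqrt{\log m\log\log m})}$. The results hold for link and node cuts in directed and undirected networks.

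## 1 Introduction

Kodialam and Lakshman [9] ask how much traffic a network can carry when path lengths are bounded. They give an approximation scheme for this Length Constrained Maximum Flow problem (LCMF). Without the length bound, a maximum flow also identifies the bottleneck links, through the max-flow min-cut theorem. With the bound, the flow no longer does so. This paper is about finding those links.

### Cuts in Optical and Packet Networks

A failure need not disconnect a network in order to interrupt a service. It is enough that every surviving path exceeds the reach of an optical signal or the delay budget of a connection. The smallest such set of failures is a length constrained minimum cut.

### Algorithmic Aspects

The closest earlier work is that of Baier et al. [1]. For unit lengths and capacities, they obtain ratios $O(\min\{L,n^2/L^2,\sqrt m\})\subseteq O(n^{2/3})$ for link cuts and $O(\min\{L,n/L\})\subseteq O(\sqrt n)$ for node cuts. They also show that the minimum cut can exceed the maximum flow by factors of order $n^{2/3}$ and $\sqrt n$ respectively. These exponents therefore cannot be improved by comparing the cut with the flow. Mahjoub and McCormick [11] and Chlamtáč and Kolman [3] give further algorithms with ratios linear in $L$. Lee [10] shows that no constant ratio is possible under the Unique Games Conjecture.

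To our knowledge it has remained open whether some fixed power of the network size is unavoidable. Two neighboring problems suggest that it might be. Bounded length edge disjoint paths are hard to approximate within $m^{1/2-\epsilon}$ [5], and directed multicut is hard to approximate within $2^{\Omega(\log^{1-\epsilon}n)}$ [4].

We show that LCMC with polynomially bounded lengths can be approximated within every positive power of $m$. More precisely, for non-negative integer lengths and each integer $2\le k\le\sqrt{\ln m/\ln\ln m}$, our randomized algorithm has expected ratio

$$m^{2/k}(\log m)^{O(k)}\log(L+2).$$

Its running time is $m^{O(k^2)}$ times a polynomial in the input length.

The algorithm uses several known tools. We view a cut as a labeling of the nodes, as in [8], and relax the labeling by the method of Sherali and Adams [15]. We combine local solutions by taking their minimum, as in McShane's extension theorem [12]. We randomize with truncated exponential radii [2] and exponential shifts [13]. The new ingredient is the recursive rounding procedure of Section 4.2.

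## 2 Problem Definition

**Length Constrained Minimum Cut (LCMC)**

**Input**

A directed network $G=(V,E)$, distinct nodes $s,t$, and an integer $L\ge0$. Each link $e$ has an integer length $l(e)\ge 0$ and a capacity $u(e)\ge0$, which is rational or infinite.

**Output**

A set $S\subseteq E$ of least total capacity that meets every $s$-$t$ path of length at most $L$.

We call any set meeting all these paths a *cut*. The optimal value is denoted OPT and is assumed finite. After removing loops and isolated non-terminal nodes, and adding links too long to matter, we may assume $n\le m$.

### 2.1 The Flow Bound is Too Weak

Take $2q$ stages in series. Each has a short link of length 1 and capacity 1, in parallel with a long link of length 2 and capacity $2q$. Let $L=3q$. Every admissible path uses at least $q$ of the $2q$ short links, so the value of LCMF is at most 2. A cut must contain a long link or $q+1$ short links, so $\mathrm{OPT}=q+1$. A stronger relaxation than the dual of LCMF is therefore needed.

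### 2.2 Cuts are Labelings

A labeling $x$ of the nodes *violates* the link $e=(v,w)$ if $x_w-x_v>l(e)$. If $x_s=0$ and $x_t=L+1$, the violated links form a cut. Conversely, given a cut $S$, label each node by its distance from $s$ in $G-S$, capped at $L+1$. This labeling violates only links of $S$.

### 2.3 Averaging Destroys Sparsity

A relaxation supplies something like a distribution over labelings, but the mean labeling can be very costly. Consider a path $v_0,\dots,v_q$ of unit length links with $L=q$. For $1\le i\le q$, give $v_j$ the label $j$ if $j<i$ and $j+1$ otherwise. Each of these labelings violates one link, while their average violates all $q$.

Rounding the mean to a coarse grid would concentrate the violations again. In a general network, however, it can place them on links of infinite capacity. Our rounding procedure has to avoid both difficulties.

## 3 Some Related Problems

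### 3.1 Node Cuts and Undirected Networks

To remove nodes instead of links, split each non-terminal node into a link of length zero carrying its capacity, and give all other links infinite capacity. To treat an undirected network, replace each link by two opposite links. This at most doubles OPT, and a directed cut gives an undirected cut of no greater capacity.

### 3.2 Shortest Path Interdiction (SPI)

**Input**

A network as in LCMC and a budget $b$.

**Output**

A set of links of capacity at most $b$ whose removal maximizes the $s$-$t$ distance.

Hardness results for this problem appear in [7, 10].

### 3.3 DAG Vertex Deletion (DVD)

**Input**

A directed acyclic graph with $n$ nodes, node costs, and an integer $1\le K\le n$.

**Output**

A cheapest set of nodes that meets every path with $K$ nodes.

This problem was studied in [14]. It has a $K$-approximation, which is optimal for constant $K$ under the Unique Games Conjecture [16].

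DVD is a special case of the node version of LCMC. Number the nodes $1,\dots,n$ in topological order. Add $s=0$ with links to all of them, and $t=n+1$ with links from all of them. Give link $(v,w)$ length $w-v-1$. An $s$-$t$ path with $q$ internal nodes has length $n-q$, so we take $L=n-K$.

## 4 Approximation Algorithm for LCMC Problem

The algorithm works in phases. Each phase removes a cheap set of links and closes a fraction of the gap between the current $s$-$t$ distance and $L+1$. Sections 4.1 to 4.3 treat one phase, and Section 4.4 combines the phases.

Fix an integer $k$ with $2\le k\le\sqrt{\ln m/\ln\ln m}$, and set

$$N=m^3,\qquad d=3k^2,\qquad \rho=\frac{m^{-1/k^2}}{(\ln m)^4},\qquad \eta=\frac{m^{-1/k}}{(\ln m)^4},$$

$$B=5+\ln\frac8\eta,\qquad R=1+2kB,\qquad \lambda=\ln(m^2+1).$$

The numbers $d,R,\lambda$ are $O(\ln m)$, uniformly in $k$. Networks of bounded size can be solved by enumeration, so we may assume that $m$ is large enough for

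$$\rho,\eta\le\tfrac14,\qquad \rho R\le1,\qquad \eta R\le1,$$

$$\exp\!\Big(4\lambda(\rho+\eta R)+\frac{\eta R}4\Big)\Big(1+\frac3m\Big)\le1+\frac1d. \tag{1}$$

Inequality (1) holds because its left side is $1+O((\ln m)^{-2})$. We write $z^+=\max(z,0)$ and $[z]_a^b=\min(b,\max(a,z))$.

### 4.1 The Linear Program

A phase has *positive* integer lengths $\hat l(e)$ and a set of *protected* links, which includes all links of infinite capacity. Labels range over $\{0,\dots,N\}$.

For each set $I$ of at most $d+2$ nodes, the linear program has variables describing a probability distribution $\mu_I$ on the labelings $(X_v)_{v\in I}$. For a link $e=(v,w)$, put

$$y(e)=\Pr_{\mu_{\{v,w\}}}\big[X_w-X_v>\hat l(e)\big].$$

The program minimizes $\sum u(e)y(e)$ over the unprotected links, subject to the following constraints.

- The marginal of $\mu_I$ on each $J\subseteq I$ is $\mu_J$.
- $X_s=0$ and $X_t=N$ with probability one.
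- $y(e)=0$ for every protected link.

Its size is $m^{O(k^2)}$. Fix a feasible solution. A function of at most $d+2$ labels has a well defined expectation, and pointwise inequalities involving at most $d+2$ labels hold in expectation. We never use a joint distribution of all the labels.

A *profile* with center set $C\subseteq V$, range $r>0$ and width $h>0$ is a function $g(X_C,x)\le0$ such that, for all labels $X_C$ of the centers and all labels $x\le x'$,

$$0\le g(X_C,x')-g(X_C,x)\le r\min\Big(1,\frac{x'-x}{h}\Big).$$

We use only profiles with $|C|\le d$. Write $g_v=g(X_C,X_v)$. The *mean* of the profile is

$$\psi(v)=\mathbb E\exp(g_v).$$

**Lemma 1** *For every link $e=(v,w)$,*

$$\ln\psi(w)-\ln\psi(v)\le\min\Big(r,\ \frac{r\hat l(e)}h+\frac{y(e)}{\psi(v)}\Big).$$

**Proof:**
The first bound follows from $g_w\le g_v+r$. If $X_w\le X_v+\hat l(e)$, then $g_w\le g_v+r\hat l(e)/h$. The other case has probability $y(e)$, and there $\exp(g_w)\le1$. Hence $\psi(w)\le\exp(r\hat l(e)/h)\,\psi(v)+y(e)$. Take logarithms and use $\ln(1+z)\le z$. □

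Given a profile with $|C|<d$ and a node $c$, define two functions with center set $C\cup\{c\}$:

$$g^{\rm near}_v=g_c+[g_v-g_c]_{-\rho r/2}^{\rho r/2},\qquad
g^{\rm far}_v=g_v-B+B\Big[\frac{2(g_v-g_c)}{\rho r}\Big]_0^1 .$$

Let $\nu_c$ and $\chi_c$ be their respective means, and put

$$T_c(v)=\ln\chi_c(v)-\ln\chi_c(c).$$

The near function discards large deviations from $g_c$. The quantity $T_c(v)$ controls how much is lost by doing so.

**Lemma 2** *Let $r\le R$. Both functions are profiles of width $\rho h$. The near profile has range $\rho r$ and the far profile has range $r+2B$. Moreover $\nu_c(c)=\psi(c)$, and for every node $v$,*

$$\chi_c(v)\ge\exp(-B)\,\psi(v), \tag{2}$$

$$\ln\psi(v)-\ln\nu_c(v)\le r\min\big(1,\ 2\exp(T_c(v)-B)\big). \tag{3}$$

**Proof:**
The value $g_v^{\rm near}$ lies between $g_c$ and $g_v$, and $g_v-B\le g_v^{\rm far}\le g_v$. So both functions are non-positive and (2) holds. Both are non-decreasing in their last argument. If that argument grows by $\delta$, the near function grows by at most

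$$\min(\rho r,\ r\delta/h)=\rho r\min\big(1,\delta/(\rho h)\big).$$

The far function grows by at most

$$r\min(1,\delta/h)+B\min\big(1,2\delta/(\rho h)\big)\le(r+2B)\min\big(1,\delta/(\rho h)\big).$$

Setting $v=c$ gives $\nu_c(c)=\psi(c)$ and $\chi_c(c)=\exp(-B)\psi(c)$.

Since $g_v\le g_v^{\rm near}+r$, the left side of (3) is at most $r$. Next we claim that

$$\exp(g_v)\le\exp(g_v^{\rm near})+r\exp(g_v^{\rm far}).$$

If $g_v-g_c\le\rho r/2$, this holds because $g_v^{\rm near}\ge g_v$. Otherwise $g_v^{\rm far}=g_v$, and $\exp(g_v^{\rm near})\ge\exp(g_v-r)\ge(1-r)\exp(g_v)$.

Thus $\psi(v)\le\nu_c(v)+r\chi_c(v)$. Also $\nu_c(v)\ge\exp(-\rho r/2)\psi(c)\ge\psi(c)/2$. The left side of (3) is therefore at most

$$\frac{r\chi_c(v)}{\nu_c(v)}\le\frac{2r\chi_c(v)}{\psi(c)}=2r\exp(T_c(v)-B).\qquad\square$$

### 4.2 The Rounding Algorithm

The procedure $\mathrm{ROUND}(g,i,j)$ takes integers $0\le i\le d$ and $0\le j\le k$, and a profile $g$ with

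$$|C|\le d-i,\qquad h=N\rho^{\,d-i},\qquad r\le R-2Bj.$$

It returns a random function $\Phi:V\to\mathbb R$ that approximates $\ln\psi$.

If $i=0$ or $j=0$, it returns $\Phi=\ln\psi$. Otherwise it performs the following steps for every node $c$. All random choices and recursive calls are independent.

1. Compute $\Phi_c=\mathrm{ROUND}(g^{\rm near},i-1,j)$.
2. Compute $\Phi'_c=\mathrm{ROUND}(g^{\rm far},i-1,j-1)$, and put $\hat T_c=\Phi'_c-\ln\chi_c(c)$.
3. Draw $\alpha_c$ and $\beta_c$ from $[0,1]$ with density proportional to $\exp(-\lambda x)$, and put $\theta_c=1+\beta_c$.
4. Define
$$U_c(v)=\Phi_c(v)+r\big(\hat T_c(v)-\theta_c\big)^+-\frac{\eta r}2\,\alpha_c .$$

The procedure returns $\Phi(v)=\min_cU_c(v)$. By Lemma 2, the recursive calls satisfy the input conditions. We call the middle term of $U_c$ the *penalty*, and we say that $c$ *wins* at $v$ if it attains the minimum.

The idea is as follows. Each center offers a local estimate of $\ln\psi$, and the penalty withdraws the offer where it would be inaccurate. The penalty is steep compared with the required accuracy, so the winner's penalty is usually zero. A defect in the far call then has no effect. Each use of the far branch thus reduces the chance that a defect matters by a factor of about $\eta$, and after $k$ uses we can afford to return the unrounded mean.

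### 4.3 Analysis of the Rounding

**Lemma 3** *Every call satisfies $|\Phi(v)-\ln\psi(v)|\le\eta r$ for all $v$. If $i,j\ge1$ and $c$ wins at $v$, then*

$$\ln\nu_c(v)\ge\ln\psi(v)-\eta r/4\qquad\text{and}\qquad\theta_c\ge T_c(v)-3\eta R. \tag{4}$$

**Proof:**
We use induction on $i$. There is nothing to prove if $i=0$ or $j=0$. Otherwise the induction hypothesis gives

$$|\Phi_c-\ln\nu_c|\le\eta\rho r,\qquad|\hat T_c-T_c|\le\eta R\le1. \tag{5}$$

Since $T_v(v)=0$ and $\theta_v\ge1$, the center $v$ pays no penalty at $v$. Therefore

$$\Phi(v)\le U_v(v)\le\ln\psi(v)+\eta\rho r. \tag{6}$$

If $T_c(v)>5$, the penalty of $c$ at $v$ exceeds $2r$. By (3) and (5) we then have $U_c(v)\ge\ln\psi(v)+(1-\eta)r$, so $c$ does not win.

A winner thus has $T_c(v)\le5$. As $2\exp(5-B)=\eta/4$, inequality (3) gives the first part of (4). Using $\rho\le1/4$, it follows that

$$\Phi(v)=U_c(v)\ge\ln\psi(v)-\eta r+r\big(\hat T_c(v)-\theta_c\big)^+ .$$

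Together with (6), this proves the accuracy bound and shows that $\hat T_c(v)-\theta_c\le2\eta$. The second part of (4) now follows from (5) and $R\ge1$. □

Let $\Gamma=10^4\lambda R$, and define

$$\Lambda_{i,j}=2(1+iR/\rho)^j,\qquad W_{i,j}=(1+1/d)^i(1+i\Gamma)^j .$$

For $i,j\ge1$ these numbers satisfy

$$\Lambda_{i,j}\ge\Lambda_{i-1,j}+\frac R\rho\Lambda_{i-1,j-1},\qquad
W_{i,j}\ge\Big(1+\frac1d\Big)\big(W_{i-1,j}+\Gamma W_{i-1,j-1}\big). \tag{7}$$

We say that a call *stretches* the link $e=(v,w)$ if

$$\Phi(w)-\Phi(v)>\Lambda_{i,j}\,\frac{r\hat l(e)}h .$$

**Lemma 4** *A link with $y(e)=0$ is never stretched. Any link $e=(v,w)$ is stretched with probability at most*

$$W_{i,j}\,(Y+\eta^j),\qquad\text{where } Y=\exp(B)\,\frac{y(e)}{\psi(v)}.$$

**Proof:**
If $i=0$, then $h=N\rho^d\le1\le\hat l(e)$, and Lemma 1 shows that no link is stretched. If $j=0$, the first assertion follows from Lemma 1, and the stated bound is at least one. Now let $i,j\ge1$ and use induction on $i$.

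*Step 1: how a stretch arises.* Suppose that $e$ is stretched and $c$ wins at $v$. Then $U_c(w)-U_c(v)\ge\Phi(w)-\Phi(v)$. Put $a=(r+2B)\hat l(e)/(\rho h)$. Since $r+2B\le R$, inequality (7) gives

$$U_c(w)-U_c(v)>\Lambda_{i-1,j}\frac{\rho r\,\hat l(e)}{\rho h}+r\Lambda_{i-1,j-1}\,a .$$

The map $z\mapsto(z-\theta_c)^+$ is non-decreasing and 1-Lipschitz. So one of the following holds.

- (a) The near call of $c$ stretches $e$.
- (b) The far call of $c$ stretches $e$, and $\theta_c<\hat T_c(w)$.

By induction neither is possible when $y(e)=0$. This proves the first assertion.

Consider case (b). Lemma 1 for the far profile, together with (2), gives $T_c(w)-T_c(v)\le a+Y$. By (5) and $\Lambda_{i-1,j-1}\ge2$,

$$2a<\hat T_c(w)-\hat T_c(v)\le a+Y+2\eta R.$$

Hence $a<Y+2\eta R$, and so $\hat T_c(w)\le T_c(v)+2Y+3\eta R$. With (4), case (b) therefore requires

$$T_c(v)-3\eta R\ \le\ \theta_c\ \le\ T_c(v)+3\eta R+2Y. \tag{8}$$

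The endpoints of this interval are not random.

*Step 2: the possible winners.* The identity of the winner is correlated with the outcome of its recursive calls. We remove this correlation by using necessary conditions for winning that do not involve those calls.

Let $\alpha$ have the distribution used in step 3 of the procedure, and put

$$\sigma(x)=\Pr[\alpha\ge x]+m^{-2}=(1+m^{-2})\exp\big(-\lambda[x]_0^1\big).$$

For all real $x$ and all $\delta\ge0$,

$$\sigma(x-\delta)\le\exp(\lambda\delta)\,\sigma(x),\qquad\Pr[x\le\alpha\le x+\delta]\le\lambda\delta\,\sigma(x). \tag{9}$$

Define

$$M_c=\min_{c'\ne c}U_{c'}(v),\qquad z_c=\frac{2(\ln\nu_c(v)-M_c)}{\eta r}.$$

Both depend only on the randomness of the other centers. If $c$ wins at $v$, then (5) implies the event $A_c=\{\alpha_c\ge z_c-2\rho\}$. Put

$$q_c=\Pr[A_c]\ \sigma\big(T_c(v)-1-3\eta R\big).$$

To bound $\sum_c q_c$, consider the independent events

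$$A'_c=\{\alpha_c>z_c+2\rho\},\qquad D_c=\{\theta_c\ge T_c(v)+\eta R\}.$$

If both occur, then by (5) the center $c$ pays no penalty at $v$ and $U_c(v)<M_c$. This can happen for at most one center, so $\sum_c\Pr[A'_c]\Pr[D_c]\le1$. Applying the first inequality of (9) to each factor of $q_c$, with conditioning on $z_c$ for the first factor, we obtain

$$q_c\le\exp\big(4\lambda(\rho+\eta R)\big)\big(\Pr[A'_c]+m^{-2}\big)\big(\Pr[D_c]+m^{-2}\big).$$

There are at most $m$ centers. Summing and using (1),

$$\exp(\eta R/4)\sum_cq_c\le1+\frac1d. \tag{10}$$

*Step 3: the probability of a stretch.* Only centers satisfying the first inequality of (4), which is deterministic, can win at $v$. Fix such a center $c$, and let $p_c$ and $p'_c$ be the probabilities that its near and far calls stretch $e$. By induction, (4) and (2),

$$p_c\le\exp(\eta R/4)\,W_{i-1,j}(Y+\eta^j),\qquad
p'_c\le W_{i-1,j-1}\big(\exp(B)Y+\eta^{j-1}\big).$$

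The event $A_c$, the variable $\theta_c$ and the two calls of $c$ are mutually independent. By the second inequality of (4), the probability that $c$ wins and (a) holds is at most $q_cp_c$. By (8) and (9), the probability that $c$ wins and (b) holds is at most $q_c\lambda(6\eta R+2Y)p'_c$.

Since $p'_c\le1\le W_{i-1,j-1}$ and $\eta\exp(B)=8\exp(5)<1200$,

$$\begin{aligned}
\lambda(6\eta R+2Y)p'_c&\le6\lambda R\,W_{i-1,j-1}(1200\,Y+\eta^j)+2\lambda Y\\
&\le\Gamma\,W_{i-1,j-1}(Y+\eta^j).
\end{aligned}$$

Summing over $c$ and using (10), the link is stretched with probability at most

$$\Big(1+\frac1d\Big)\big(W_{i-1,j}+\Gamma W_{i-1,j-1}\big)(Y+\eta^j).$$

The lemma follows from (7). □

Put $\Lambda=\Lambda_{d,k}$. Our choice of parameters gives

$$\Lambda\le m^{1/k}(\log m)^{O(k)},\qquad W_{d,k}\le(\log m)^{O(k)}.$$

In the permitted range of $k$ we have $(\log m)^{O(k)}=m^{o(1)}$. Since $k\ge2$, we may assume $\Lambda\le m$.

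**Lemma 5** *From a feasible solution of the linear program one can compute a random set $S$ of unprotected links with the following properties. Every $s$-$t$ path $P$ avoiding $S$ has $\hat l(P)\ge N/(4\Lambda)$, and every link satisfies*

$$\Pr[e\in S]\le m^{1/k}(\log m)^{O(k)}\big(y(e)+1/m\big).$$

*The time is $m^{O(k^2)}$ times a polynomial in the bit length of the solution.*

**Proof:**
Run $\mathrm{ROUND}(g,d,k)$ on $g(x)=x/N-1$. This profile has no centers, range 1 and width $N$. We have $\ln\psi(s)=-1$ and $\ln\psi(t)=0$, so Lemma 3 gives $\Phi(t)-\Phi(s)\ge1/2$.

Compute each value of $\Phi$ to within $1/(2N)$. Let $S$ consist of the links along which the computed values increase by more than $(\Lambda+1)\hat l(e)/N$.

Since $\hat l(e)\ge1$, every link of $S$ is stretched. Lemma 4 shows that $S$ contains no protected link. It also gives the probability bound, because $\psi\ge\exp(-1)$, $\exp(B)=O(1/\eta)$ and $\eta^k\le1/m$.

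Along a link outside $S$, the function $\Phi$ increases by at most $(\Lambda+2)\hat l(e)/N\le2\Lambda\hat l(e)/N$. Summing along $P$ gives $\hat l(P)\ge N/(4\Lambda)$.

There are $m^{O(d)}$ calls, and each mean is a sum of $m^{O(d)}$ terms. The profiles and the outputs are built from piecewise linear operations with slopes $m^{O(1)}$, nested to depth $O(d)$. All profile values lie in $[-1-kB,0]$, so all means are at least $m^{-O(1)}$. Hence $O(d\log m)$ bits of precision, in the arithmetic and in the random samples, give the required accuracy. □

### 4.4 Reaching the Length Bound Exactly

If the $s$-$t$ distance already exceeds $L$, return the empty set. Otherwise try every finite link capacity $u^*$ as a guess for the largest capacity in an optimal cut, and protect all links of capacity greater than $u^*$.

For each guess, start from $G$ and repeat the following phase while the current $s$-$t$ distance $D$ is at most $L$.

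1. Put $\Delta=L+1-D$ and $\pi(v)=\min(\mathrm{dist}(s,v),D)$, with distances taken in the current network.
2. For each link $e=(v,w)$, form the usual reduced length [6] and scale it:
$$\tilde l(e)=l(e)+\pi(v)-\pi(w)\ge0,\qquad\hat l(e)=\big\lfloor N\tilde l(e)/\Delta\big\rfloor+1 .$$
3. Solve the linear program for $\hat l$. If it is infeasible, abandon the guess. Otherwise remove the set $S$ of Lemma 5.

Return the cheapest cut found over all guesses.

**Theorem 6** *For non-negative integer lengths and $2\le k\le\sqrt{\ln m/\ln\ln m}$, the algorithm always returns a cut, of expected capacity at most*

$$m^{2/k}(\log m)^{O(k)}\log(L+2)\cdot\mathrm{OPT}.$$

*Its running time is $m^{O(k^2)}$ times a polynomial in the input length. In particular, LCMC has randomized algorithms with expected ratio*

- *$O(m^\epsilon\log(L+2))$ in polynomial time, for every fixed $\epsilon>0$;*
- *$2^{O(\sqrt{\log m\log\log m})}\log(L+2)$ in quasi-polynomial time.*

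**Proof:**
In any phase, every $s$-$t$ path satisfies $\tilde l(P)=l(P)-D$. If $P$ is simple and survives the phase, Lemma 5 gives

$$\frac{N\tilde l(P)}\Delta\ge\hat l(P)-m\ge\frac N{4\Lambda}-m\ge\frac N{8\Lambda}.$$

The last step uses $N=m^3$, $\Lambda\le m$ and $m\ge8$. Thus the new value of the integer $\Delta$ is at most $(1-1/(8\Lambda))\Delta$. Each guess therefore takes at most $8\Lambda\ln(L+1)+1$ phases, and ends with a cut unless it is abandoned. The running time follows.

Now let $S^*$ be an optimal cut and consider the correct guess, for which $u^*\le\mathrm{OPT}$ and no link of $S^*$ is protected. In every phase, an $s$-$t$ path avoiding $S^*$ has $\tilde l(P)\ge\Delta$, and hence $\hat l(P)\ge N$.

Label each node by its $\hat l$-distance from $s$ in the current network without $S^*$, capped at $N$. This labeling violates only links of $S^*$. It gives a feasible solution of the linear program with value at most OPT, so the guess is not abandoned.

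The unprotected links have total capacity at most $mu^*\le m\cdot\mathrm{OPT}$. By Lemma 5, conditional on the earlier phases, the expected capacity removed in a phase is at most

$$m^{1/k}(\log m)^{O(k)}\cdot2\,\mathrm{OPT}.$$

Multiplying by the bound on the number of phases proves the main assertion.

For the two special cases, take $k=\max(2,\lceil3/\epsilon\rceil)$ and $k=\lfloor\sqrt{\ln m/\ln\ln m}\rfloor$ respectively. Networks too small for the chosen $k$ have bounded size and are solved by enumeration. □

**Corollary 7** *The guarantees of Theorem 6 also hold for node cuts and for undirected networks. For every fixed $\epsilon>0$, there are randomized polynomial time algorithms with the following guarantees.*

1. *For DVD, the expected approximation ratio is $O(n^\epsilon)$, for all $K$.*
2. *For SPI with non-negative integer lengths of sum $Z$, the algorithm attains at least the optimal distance for budget $b$ with high probability, and removes capacity $O(m^\epsilon\log(Z+2))\,b$.*

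**Proof:**
The assertions on node cuts, undirected networks and DVD follow from the reductions in Section 3.

For SPI, let $D^*$ be the optimal distance and let $\gamma$ be the ratio in Theorem 6 for $L=Z$. Accept a value $L\le Z$ if repeated runs of the algorithm find a cut of capacity at most $2\gamma b$. By Markov's inequality, every tested value $L<D^*$ is accepted with high probability. The value $L=-1$ is accepted with the empty set.

If $Z$ is accepted, its cut disconnects $s$ from $t$. Otherwise binary search finds an accepted $L$ with $L+1$ rejected. With high probability $L+1\ge D^*$, and the cut for $L$ leaves distance at least $L+1$. □

## 5 Conclusions

Path length constraints open a polynomial gap between maximum flow and minimum cut. We have shown that this gap does not limit approximation algorithms. For hop constraints, and more generally for polynomially bounded integer lengths, the minimum cut can be approximated within any fixed positive power of the network size in randomized polynomial time.

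Three questions remain. The first is whether a polylogarithmic ratio is possible. The second is whether the factor $\log(L+2)$ can be removed, since it may be polynomial in $m$ when lengths are exponentially large. The third is whether a practical algorithm can match these guarantees, since the exponent in our running time grows as $1/\epsilon^2$.
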